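# A critical mass of cooperators from three-player games on oriented triangles

Claude

*Autonomous unpublished manuscript*

## Abstract

Three-player social dilemmas have the same Landau coefficients as a pairwise dynamics with short-lived memory. We show that this equivalence can fail for the first-order phase diagram in two dimensions. Players sit in large cells on a triangular lattice and play the three-player game preferentially on upward triangles. At small selection intensity $w$, every dilemma with an explosive mean-field transition then keeps its critical mass on the infinite lattice. It does so in a window of sucker payoffs of width $\Theta(w^{3/2})$ near the point where fronts stall, and we compute the leading constant. For any local rule with the same Landau drift, the same neutral imitation and sixfold symmetry, the window has width $O(w^2)$. This bound covers the pairwise network in its fast-memory limit. We also prove a critical mass with one player per site at strong selection, for an unbounded set of Prisoner's Dilemma payoffs in which two cooperators each earn more than three do.

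**Keywords:** higher-order interactions, evolutionary game theory, critical mass, generic bistability, absorbing phase transitions

## 1 Introduction

Civilini et al. [1] found that three-player games give the Prisoner's Dilemma a bistable regime, in which cooperation survives only if it starts above a critical mass. Villegas and Meloni [2] traced this regime to the Landau coefficients of a standard absorbing-state field theory, and reproduced those coefficients with a pairwise reaction network. In their analysis group games contribute no new operator, and the stalling of fronts in finite dimensions only moves a threshold. Their tests of the first-order region are mean-field tests. We ask how far the equivalence extends in the plane.

Space usually destroys a critical mass. An infinite random configuration contains arbitrarily large droplets of both phases, and the phase with the advancing front takes over [3–5]. The known exception is Toom's mechanism: if the sign of the front velocity depends on direction, each phase can erode droplets of the other [6–9]. On the triangular lattice, the third angular harmonic of the velocity has been identified as the source of this effect in a kinetic Ising model [10]. Related bistability occurs in the quadratic contact process [11,12]. Interactions on triangles of one orientation go back to Newman and Moore [13], whose model is discussed in this context in [14].

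We prove that an ordinary three-player dilemma with Fermi imitation produces Toom's mechanism, although no player has a special role and no link has a direction. First, games on oriented triangles add a gradient operator to the mesoscopic equation. Second, for weak selection and large cells, this operator opens a window of width $\Theta(w^{3/2})$ in which the critical mass survives (Theorem 1). Third, in the same regime, rules with sixfold symmetry reach at most $O(w^2)$, and these include the fast-memory network of [2] (Theorem 2). Fourth, for suitable payoffs at strong selection, the critical mass exists with one player per site on a half-line of sucker payoffs (Theorem 3).

We know of no earlier proof of this bistability for a lattice social dilemma, or of these exponents. Proofs not given in the main text are in the Supplementary Material.

## 2 Social dilemmas on oriented triangles

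### 2.1 Model

We use the payoffs of [1,2]. In a pairwise game, a cooperator earns $S$ against a defector and $1$ against a cooperator, while a defector earns $0$ and $T$. In a three-player game with zero, one or two cooperating co-players, a cooperator earns $S,G,1$ and a defector earns $0,W,T$. If a fraction $\delta$ of the games have three players, the well-mixed payoff difference at cooperator density $\rho$ is

$$
\Delta\pi(\rho)=S(1-\rho)+(1-T)\rho+v\rho(1-\rho),\qquad v=\delta(a+T-S-1),
$$

where $a=2(G-W)$. The Landau drift is $wh(\rho)$, with $h=\frac12\rho(1-\rho)\Delta\pi$. We assume throughout that

$$
T>1,\qquad a>0,\qquad \frac{T-1}{a+T-1}<\delta\le1. \tag{1}
$$

This places the game above the tricritical point of [2]. In the bistable regime $h$ has stable zeros $0$ and $\rho_+<1$, separated by the critical mass $\rho_-$.

Let $\Lambda$ be the triangular lattice, with unit vectors $e_j$ at angles $(j-1)\pi/3$. Each site $x$ is a cell of $\Omega$ players, of which a fraction $u_x$ cooperate. Pairwise games join players in adjacent cells. Three-player games join one player from each corner of an elementary triangle.

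Upward and downward triangles have weights $(1+\chi)/2$ and $(1-\chi)/2$, where $0\le\chi\le1$. Thus $\chi=0$ uses all triangles, as in [2], and $\chi=1$ uses only the upward ones. Every edge borders one triangle of each kind, so the weighted graph of who plays with whom does not depend on $\chi$.

Put

$$
\bar u_x=\frac16\sum_j u_{x+e_j},\qquad q^{\pm}_x=\frac13\sum_{j=1,3,5}u_{x\pm e_j}u_{x\pm e_{j+1}},\qquad q=\frac{1+\chi}2q^++\frac{1-\chi}2q^-.
$$

The mean payoffs per game in each cell are

$$
\begin{aligned}
\pi^C&=(1-\delta)[\bar u+S(1-\bar u)]+\delta[q+2G(\bar u-q)+S(1-2\bar u+q)],\\
\pi^D&=(1-\delta)T\bar u+\delta[Tq+2W(\bar u-q)].
\end{aligned}
$$

At rate one, each player picks a random player in an adjacent cell. It copies that player with probability $f(\pi_{\rm other}-\pi_{\rm own})$, where $f(z)=(1+e^{-wz})^{-1}$. Hence $u_x$ rises or falls by $1/\Omega$ at rates $\Omega b_x$ and $\Omega d_x$, where

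$$
b_x=\frac16\sum_{y\sim x}(1-u_x)u_yf(\pi^C_y-\pi^D_x),\qquad
d_x=\frac16\sum_{y\sim x}u_x(1-u_y)f(\pi^D_y-\pi^C_x).
$$

Initially the players cooperate independently with probability $\rho_0$. We write $\rho(t)=\mathbb E u_0(t)$.

### 2.2 Mesoscopic equation

Expanding $f$ gives the drift $F=b-d$ as

$$
F(u)=\mathcal Du+wH(u)+O(w^3),\qquad \mathcal Du=\tfrac12(\bar u-u), \tag{2}
$$

with

$$
H_x=\frac1{24}\sum_{y\sim x}\big[(1-u_x)u_y(\pi^C_y-\pi^D_x)+u_x(1-u_y)(\pi^C_x-\pi^D_y)\big].
$$

On constant configurations $H=h$. There $F$ equals $\bar F(\rho)=\rho(1-\rho)\tanh(w\Delta\pi/2)$, which has the sign of $h$.

Fronts have width $1/\varepsilon$, where $\varepsilon=\sqrt w$. For a profile $V$ and a direction $n=(\cos\theta,\sin\theta)$, write

$$
V^\xi_x=V(\xi+\varepsilon\, n\cdot x),\qquad \mathcal F[V](\xi)=F_0(V^\xi).
$$

**Lemma 1.** *If $V:\mathbb R\to[-1,2]$ has bounded derivatives up to order six, then*

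$$
\frac{\mathcal F[V]}w=\frac18V''+h(V)+wN[V]-\chi w^{3/2}\frac{\sqrt3}{16}\,v\sin3\theta\;V(1-V)V'V''+O(w^2). \tag{3}
$$

*Here $N[V]$ is a polynomial in $S$, $V$ and the derivatives of $V$, and it does not depend on $\theta$ or $\chi$.*

*Proof.* Put $\alpha_j=n\cdot e_j$. The odd power sums of the $\alpha_j$ vanish, while $\sum\alpha_j^2=3$ and $\sum\alpha_j^4=9/4$. So $\mathcal D$ contributes $wV''/8+w^2V''''/128+O(w^3)$.

For $\chi=0$, $H$ is invariant under rotation by $\pi/3$. Its Taylor coefficient of order $\varepsilon^k$ is a homogeneous polynomial of degree $k$ in $n$ with the same invariance. It therefore vanishes for $k=1,3$ and is independent of $\theta$ for $k=2$.

The parameter $\chi$ adds $\chi(q^+-q^-)/2$ to $q$. Now $(q^+-q^-)/2$ is the odd part of $q^+$ in $\varepsilon$, and

$$
\sum_{j=1,3,5}\alpha_j\alpha_{j+1}(\alpha_j+\alpha_{j+1})=\frac{3\sqrt3}4\sin3\theta.
$$

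Thus $(q^+-q^-)/2=\varepsilon^3\frac{\sqrt3}8\sin3\theta\,V'V''+O(\varepsilon^4)$. To this order, all other factors in $H_x$ can be evaluated at $x$. The coefficient of $q$ in $\pi^C-\pi^D$ is $-v$, which gives (3). ∎

The term in $\chi$ is the planar form of the operator $\rho(1-\rho)\,t_{ijk}\,\partial_i\rho\,\partial_j\partial_k\rho$, where $t_{ijk}n_in_jn_k=\sin3\theta$. No choice of Landau coefficients produces it.

### 2.3 Phase diagram

We first locate the point where fronts stall at leading order. Since $\partial_Sh=\frac12\rho(1-\rho)^2(1-\delta\rho)$, the quantity $\max_{0\le\rho\le1}\rho^{-2}\int_0^\rho h$ is continuous and strictly increasing in $S$. It tends to $-\infty$ as $S\to-\infty$, and it is positive at $S=0$ by (1). It therefore vanishes at a unique $S_*<0$.

At $S=S_*$, let $P(\rho)=-\int_0^\rho h$. Then $P\ge0$ on $[0,1]$, and $P(r)=0$ for some $r\in(0,1]$. Because $T>1$, $P$ increases just below $1$, so $P(1)>0$ and $r<1$. It follows that $P$ is $\rho^2(r-\rho)^2$ times an affine factor that is positive on $[0,1]$ and has slope $-v/10$. The identity $P'(1)=0$ forces this slope to be negative. In particular $v>0$, $r=\rho_+(S_*)$, and both $h'(0)$ and $h'(r)$ are negative.

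Define, at $S=S_*$,

$$
I=\int_0^r\partial_Sh\,d\rho,\qquad J=\int_0^r(1-2\rho)P^{3/2}d\rho,\qquad \kappa=\frac{4vJ}{\sqrt3\,I}. \tag{4}
$$

The affine factor decreases, so $P(\rho)>P(r-\rho)$ for $0<\rho<r/2$. Hence $J>\int_0^r(r-2\rho)P^{3/2}d\rho>0$, and **$\kappa>0$ for every game satisfying (1)**.

We say that $\rho_0$ *leads to* $z$ if

$$
\lim_{\Omega\to\infty}\ \limsup_{t\to\infty}\ \mathbb E|u_0(t)-z|=0.
$$

The lattice is infinite and time goes to infinity first, so all nucleation events are taken into account.

**Theorem 1.** *Fix $T,G,W,\delta$ satisfying (1). There are $s_1\in\mathbb R$ and $s_0,w_0,C_1>0$ such that the following holds for all $\chi\in[0,1]$, $0<w\le w_0$ and*

$$
S=S_*+s_1w+s,\qquad |s|\le s_0.
$$

*(i) If $s\ge\chi\kappa w^{3/2}+C_1w^2$, every $\rho_0\in(0,1)$ leads to $\rho_+$.*

*(ii) If $s\le-\chi\kappa w^{3/2}-C_1w^2$, every $\rho_0\in(0,1)$ leads to $0$.*

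*(iii) If $|s|\le\chi\kappa w^{3/2}-C_1w^2$, every $\rho_0\in(\rho_-,1)$ leads to $\rho_+$, and every $\rho_0<\rho_-$ leads to $0$. In the latter case $\rho(t)\to0$ for each sufficiently large $\Omega$.*

Near $S_*$, the critical mass therefore survives in a window of width

$$
2\chi\kappa\,w^{3/2}+O(w^2). \tag{5}
$$

Inside the window, the lattice shows the bistability found in [1]. It has an absorbing phase, an active phase containing both strategies, and a threshold between them.

## 3 A limit on pairwise realizations

A *symmetric rule* is a family of cell dynamics, indexed by $w$ and $S$, with jump rates $\Omega b_x$ and $\Omega d_x$ that satisfy three conditions.

1. The functions $b_x,d_x$ are smooth, translation invariant, independent of $\Omega$ and of fixed finite range. They are nonnegative on $[0,1]^\Lambda$. Moreover $b_x=0$ if $u_x=1$ or $u\equiv0$, and $d_x=0$ if $u_x=0$.
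2. The drift has the form (2). The remainder and its first derivatives are $O(w^3)$, uniformly for $u\in[-1,2]^\Lambda$ and $S$ near $S_*$. On constant configurations $H=h$, and the drift $\bar F$ has the sign of $h$.
3. $H$ is a polynomial in $u$ and $S$, independent of $w$ and invariant under rotation by $\pi/3$.

Place the network of [2] on the cells, with imitation between adjacent cells, and eliminate its fast memories as is done there. For $S$ near $S_*$ this gives

$$
\begin{aligned}
b_x&=\tfrac12(1-u_x)\big[(1+\tfrac w2S)\,\bar u_x+w(v+1-T-S)X_x\big],\\
d_x&=\tfrac12u_x\big[(1-\tfrac w2S)(1-\bar u_x)+wvY_x\big],
\end{aligned}
$$

with memory densities $X_x=u_x^2$ and $Y_x=X_x(1-u_x)$. This is a symmetric rule for small $w$. It remains one if any of the encounters take place across edges, provided all edges are treated alike.

**Theorem 2.** *Under (1), every symmetric rule satisfies conclusions (i) and (ii) of Theorem 1 with $\chi=0$ and with its own constants $s_1,s_0,w_0,C_1$. In a fixed neighborhood of $S_*$, it can therefore have a critical mass only within an interval of length $2C_1w^2$.*

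Fix $\chi>0$ and a symmetric rule. Even after an arbitrary shift of $S$, the rule recovers at most a fraction $O(\sqrt w)$ of the window (5). The discrepancy cannot be removed by moving a threshold.

The role of arity is geometric. The inversion $x\mapsto-x$ sends every unordered pair of sites to a translate of itself, whereas it sends an upward triangle to a downward one. Three is the smallest group size at which a translation-invariant family of unordered groups can break this symmetry.

## 4 One player per site

The weak-selection window is narrow. For $T=1.1$, $a=1$ and $\delta\approx0.39$ one has $S_*=-0.1$, the value used in [2], and (4) gives $\kappa\approx4\times10^{-5}$. At strong selection the window can be unbounded, and large cells are not needed.

**Theorem 3.** *Let $\Omega=\delta=\chi=1$, and suppose that*

$$
T>1,\qquad 0<W\le T,\qquad G>3T-2,\qquad S_1<W-2G.
$$

*There are $w_1<\infty$ and $\rho_c>0$ such that, for all $w\ge w_1$ and $S\le S_1$,*

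$$
\rho(t)\to0\ \text{ if }\rho_0<\rho_c,\qquad \rho(t)\to1\ \text{ if }\rho_0>1-\rho_c.
$$

An example is $T=1.1$, $G=1.4$, $W=0.9$ and any $S\le-2$. It has $T=1.1$ and $a=1$ as in [2], and it is a Prisoner's Dilemma in the classification of [1]. For $S<-2.5$ its Landau drift is negative throughout $(0,1)$.

*Proof.* Call a cooperator *exposed* if both of its co-players defect in one of its three triangles. Total payoffs obey three bounds:

- A defector with a cooperating neighbor earns between $W$ and $3T$.
- An exposed cooperator earns at most $S+2G<W$.
- An unexposed cooperator with a defecting neighbor earns at least $G+2>3T$.

As $w\to\infty$, uniformly in $S\le S_1$, the rates therefore converge to those of a simple rule: a cooperator loses against a defector exactly when it is exposed. We study this rule, with time scaled so that each ordered pair of neighbors is updated at rate one. Number the horizontal rows upward. For a site in row $0$, let $i$ count its neighbors in row $0$ with the opposite strategy.

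Suppose first that all negative rows cooperate. None of their sites is exposed, so they never change. A defector in row $0$ is converted at rate at least $2$ by its two lower neighbors. A cooperator in row $0$ can be exposed only if $i\ge1$, and it is then converted at rate at most $i+2\le3i$.

Suppose instead that all negative rows defect. Every cooperator in row $0$ is exposed. The negative rows again never change, and each such cooperator is converted at rate at least $2$. A defector in row $0$ can be converted only by an unexposed cooperator in row $1$. That cooperator is the apex of a triangle whose base consists of the defector and one of its row neighbors, which must cooperate. The conversion rate is therefore at most $i$.

In both cases, and whatever happens in the upper rows, the sites of row $0$ that disagree with the lower rows are dominated by a contact process on $\mathbb Z$. It has recovery rate $2$ and infection rate $3$ per neighbor. The critical ratio of these rates is at least $1.539$, by the computer-assisted bound of Ziezold and Grillenberger [15]. Since $3/2<1.539$, the process is subcritical, so the expected number of descendants of one site tends to zero [16,17].

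Section S3 shows that this estimate, together with its rotations by $2\pi/3$, drives either strategy to extinction from a small density when $w$ is large. ∎

## 5 Discussion

Our results leave the directed-percolation findings of [2] untouched, since the new operator is irrelevant there by power counting. In the first-order region it changes the structure of the phase diagram. It splits the stalling point according to direction, and both phases are stable between the extreme values.

The effect is governed by symmetry, as the viewpoint of [14] would suggest. But the group terms remove a lattice symmetry rather than add one, and the projected network carries no trace of this.

Theorem 2 is an upper bound and allows a narrower window. It treats memory in the fast limit, and it does not cover pairwise rules that are given the orientation through directed links. Theorem 3 needs $G>1$, and we prove no pairwise obstruction at strong selection. The thresholds on $w$ and $\Omega$ are not explicit.

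## References

1. Civilini A, Sadekar O, Battiston F, Gómez-Gardeñes J, Latora V. *Phys. Rev. Lett.* **132** (2024) 167401.
2. Villegas P, Meloni S. Directed percolation in higher-order social dilemmas. arXiv:2610.18506.
3. Durrett R, Levin S. *Theor. Popul. Biol.* **46** (1994) 363.
4. Durrett R, Neuhauser C. *Ann. Probab.* **22** (1994) 289.
5. Durrett R. *Electron. J. Probab.* **19** (2014) no. 121.
6. Toom AL. Stable and attractive trajectories in multicomponent systems. In *Multicomponent Random Systems* (Dekker, 1980).
7. Bennett CH, Grinstein G. *Phys. Rev. Lett.* **55** (1985) 657.
8. He Y, Jayaprakash C, Grinstein G. *Phys. Rev. A* **42** (1990) 3348.
9. Muñoz MA, de los Santos F, Telo da Gama MM. Generic two-phase coexistence in nonequilibrium systems. arXiv:cond-mat/0411578.
10. Triangular-lattice Toom's rule and the phase transition where it loses bistability. arXiv:2612.41110.
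11. Durrett R, Gray L. Some peculiar properties of a particle system with sexual reproduction. Unpublished manuscript (1985).
12. Liu DJ, Guo X, Evans JW. *Phys. Rev. Lett.* **98** (2007) 050601.
13. Newman MEJ, Moore C. *Phys. Rev. E* **60** (1999) 5068.
14. Villegas P, Meloni S. Is higher-order physics different? arXiv:2609.20759.
15. Ziezold H, Grillenberger C. *J. Appl. Probab.* **25** (1988) 1.
16. Bezuidenhout C, Grimmett G. *Ann. Probab.* **19** (1991) 984.
17. Aizenman M, Jung P. *ALEA* **3** (2007) 301.
18. Fife PC, McLeod JB. *Arch. Ration. Mech. Anal.* **65** (1977) 335.
19. Swart JM, Szabó R, Toninelli C. Peierls bounds from Toom contours. arXiv:2202.10999.
20. Liggett TM, Schonmann RH, Stacey AM. *Ann. Probab.* **25** (1997) 71.
21. Durrett R. *Ann. Probab.* **12** (1984) 999.
22. Bramson M, Gray L. A useful renormalization argument. In *Random Walks, Brownian Motion, and Interacting Particle Systems* (Birkhäuser, 1991).

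# Supplementary Material

The proof of Lemma 1 gives (3), with $\chi=0$, for every symmetric rule. We can therefore prove Theorems 1 and 2 together. Let $L$ be the range of the rates in graph distance. Let $Q=1+\mathcal D$, which is the kernel of a lazy random walk.

## S1 Deterministic fronts

We study $\dot u=F(u)$, which preserves $[0,1]^\Lambda$. We use barriers in the manner of [18], but the game has no exact comparison principle, so we first establish an approximate one.

In this section the constants $C,c>0$ do not depend on $w,s,\chi,\theta$, and $w$ and $|s|$ are small. Norms are supremum norms and the corresponding operator norms. By *locality* we mean the following consequence of Gronwall's inequality: two solutions that initially agree within distance $R$ of $x$ differ at $(x,t)$ by at most $Ce^{Ct-R}$.

### S1.1 Approximate comparison

By (2) and the mean value theorem,

$$
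F(u)-F(u')=(\mathcal D+wB)(u-u'),\qquad |B|\le CQ^L\ \text{ entrywise}.
$$

**Lemma S1.** *Let $\dot y=(\mathcal D+wB(t))y+g$, with $|B(t)|\le CQ^L$ and $g$ independent of time. Then $y(1)=\Pi y(0)+\Gamma g$. Each of the kernels $\Pi,\Gamma$ is a nonnegative kernel plus one of norm $O(w^3)$. Each has row sums $1+O(w)$ and entries of modulus at most $Ce^{-|x-x'|}$.*

*Proof.* Expand the propagator over an interval of length $t\le1$ in its Dyson series. The $j$th term is bounded entrywise by $(Cwt)^jQ^{jL}e^{t\mathcal D}/j!$. This gives the row sums and the decay. It also shows that the terms with $j\ge3$ have total norm $O(w^3)$.

The terms with $j\le2$ add up, entrywise, to at least

$$
e^{-t}\sum_{m\ge0}\frac{Q^m}{m!}\Big[t^m-\sum_{j\in\{1,2\},\ jL\le m}(Cwm^L)^j\,t^{m-jL+j}\Big].
$$

For $\Pi$ we set $t=1$, and for $\Gamma$ we integrate over $t\in[0,1]$. In either case the coefficient of $Q^m$ is nonnegative unless $wm^L\ge c$. Because of the factor $1/m!$, those values of $m$ contribute $O(w^3)$ in total. ∎

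Apply the lemma to $y=u-z$, with $z\in\{0,\rho_+\}$ and $\|y(0)\|\le\eta_0$. The row sums of $B$ are $h'(z)+O(\eta_0+w^2)$. So those of $\Pi$ are $1+w[h'(z)+O(\eta_0+w)]$. For a small fixed $\eta_0$ this gives

$$
\|u(1)-z\|\le(1-cw)\|u(0)-z\|,\qquad \sup_{t\ge0}\|u(t)-z\|\le2\|u(0)-z\|. \tag{S1}
$$

Fix $K,c_0>0$, and let $V:\mathbb R\to[-1,2]$ be $K$-Lipschitz. We call $V$ an *upper barrier* if $\mathcal F[V]\le-C_0w^3$ wherever $V\le1+c_0$. We call it a *lower barrier* if $\mathcal F[V]\ge C_0w^3$ everywhere. Here $C_0$ is a large constant, fixed in the next proof.

**Lemma S2.** *Let $u$ be a solution with values in $[-1,1]$. For an upper barrier, $u(0)\le V^\xi$ implies*

$$
u(1)\le V^\xi-w^3,\qquad u(k)\le V^{\xi-kw^3/K}\quad(k\in\mathbb N).
$$

*For a lower barrier, $u(0)\ge V^\xi$ implies $u(1)\ge V^\xi+w^3$ and $u(k)\ge V^{\xi+kw^3/K}$.*

*Proof.* For an upper barrier, apply Lemma S1 to $y=V^\xi-u$ and $g=-F(V^\xi)$. Where $V^\xi_x>1+c_0/2$, the first bound follows from $u\le1$. At any other $x$, we have $g\ge C_0w^3$ within distance $c_0/(2K\varepsilon)$, and $g$ is bounded everywhere. Hence $y_x(1)\ge(C_0/2-C)w^3\ge w^3$ if $C_0$ is large. The Lipschitz bound and induction give the second inequality. Lower barriers are treated in the same way. ∎

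### S1.2 Construction of the barriers

**The front between the stable phases.** At $S=S_*$, let $U$ increase from $0$ to $r$ with $U'=4\sqrt{P(U)}$. Then $U''/8+h(U)=0$, and $U''/U'$ has nonzero limits at $\pm\infty$. Put $\mathcal L=\frac18\partial_\xi^2+h'(U)$.

Let $g$ be a polynomial in $U$ and its derivatives with $\int gU'=0$. Then

$$
\varphi(\xi)=8U'(\xi)\int_0^\xi\frac{1}{U'(\zeta)^2}\Big(\int_{-\infty}^\zeta gU'\Big)d\zeta
$$

solves $\mathcal L\varphi=g$. By l'Hôpital's rule, $\varphi$ has finite limits at $\pm\infty$ and $\varphi'$ is bounded. The equation then bounds all higher derivatives.

Set $s_1=-I^{-1}\int N[U]U'$. With all coefficients evaluated at $S_*$, solve

$$
\begin{aligned}
\mathcal L\varphi_1&=-s_1\partial_Sh(U)-N[U],\\
\mathcal L\varphi_2&=I/r-\partial_Sh(U),\\
\mathcal L\varphi_3&=\kappa I/r+\tfrac{\sqrt3}{16}\,v\,U(1-U)U'U''.
\end{aligned}
$$

The first two right-hand sides are orthogonal to $U'$ by the definitions of $s_1$ and $I$. So is the third, by (4) and

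$$
\int U(1-U)U'^2U''\,d\xi=-\frac13\int(1-2U)U'^4\,d\xi=-\frac{64}3J.
$$

Let $\sigma=\chi w^{3/2}\sin3\theta$ and $V=U+w\varphi_1+s\varphi_2+\sigma\varphi_3$. Substitution in (3) gives, uniformly in $\xi$,

$$
\mathcal F[V]=w\Big[\frac Ir(s+\kappa\sigma)+O(w^2+s^2)\Big].
$$

Note that $s^2\le2(s+\kappa\sigma)^2+2\kappa^2w^3$. Taking $C_1$ large, and then $s_0,w_0$ small, we obtain

$$
\pm(s+\kappa\sigma)\ge C_1w^2\quad\Longrightarrow\quad\pm\mathcal F[V]\ge2C_0w^3. \tag{S2}
$$

With the upper sign, $V$ is a lower barrier. With the lower sign, it must still be extended to reach above the unstable state $1$.

**The front into full cooperation.** Let $A_0=\frac32(1-r)$ and $Y(\xi)=A_0/(1+e^{-\mu\xi})$. Consider

$$
\frac{Y''}{8Y}+\frac{h(\beta+Y)-h(\beta)}Y=\frac{\mu^2}8\Big(1-\frac Y{A_0}\Big)\Big(1-\frac{2Y}{A_0}\Big)+\frac{h(\beta+Y)-h(\beta)}Y. \tag{S3}
$$

Take $\beta=r$ and $S=S_*$. For $0\le Y\le0.9(1-r)$, the last term is strictly negative, and it dominates once $\mu$ is fixed small enough. For $0.9(1-r)\le Y\le1-r$, the first term is strictly negative and the last is nonpositive. By continuity, there is $c_0>0$ such that (S3) is at most $-c$ whenever $\beta+Y\le1+2c_0$ and $(\beta,S)$ is near $(r,S_*)$.

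Every derivative of $Y$ is $O(Y)$, so (2) gives

$$
\mathcal F[\beta+Y]-\bar F(\beta)=w\big[Y''/8+h(\beta+Y)-h(\beta)+O(\varepsilon Y)\big]\le0
$$

on that set. This yields two upper barriers.

- The first is $r+\eta_0/2+Y$. Here we take $\eta_0$ small, and then $s_0,w_0$ so small that $|\rho_+-r|<\eta_0/4$ and $\|V-U\|<\eta_0/4$.
- The second, when $s+\kappa\sigma\le-C_1w^2$, is $\widetilde V=V+Y(\cdot-\xi_1)$ with $\xi_1$ large. To see this, put $\beta=V(+\infty)$, so that $\bar F(\beta)\le-2C_0w^3$ by (S2). As $\xi_1\to\infty$, the profile $\widetilde V$ approaches $V$ uniformly to the left of $\xi_1/2$, and $\beta+Y(\cdot-\xi_1)$ uniformly to the right.

Both exceed $1$ near $+\infty$. All our profiles have a common Lipschitz bound $K$ that does not depend on $C_0$ or $C_1$.

Finally, apply the one-step bound of Lemma S2, for every $\xi$, to the spatially constant solution started at $\inf\widetilde V$. That solution decreases by at least $w^3$ in unit time. Since $\inf\widetilde V$ is near $0$, this forces $\inf\widetilde V\ge cw^2$. The same argument applies to $\sup V$ for the lower barrier, and (S2) gives $\bar F(V(-\infty))\ge2C_0w^3$. In summary,

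$$
\inf\widetilde V\ge cw^2;\qquad \sup V\le\rho_+-cw^2\ \text{ and }\ V(-\infty)\le-cw^2\ \text{ for the lower barrier}. \tag{S4}
$$

### S1.3 Invasion

Let $Z(n)=\{y\in\Lambda:|y|\le R,\ n\cdot y\le-1\}$. We say that $z$ *invades along* $n$ if, for every small $\eta>0$, there are $\tau\in\mathbb N$ and $R\ge1$ such that all solutions in $[0,1]^\Lambda$ satisfy

$$
|u_y(0)-z|\le\eta\ \text{ on }Z(n)\quad\Longrightarrow\quad|u_0(\tau)-z|\le\eta/2.
$$

**Lemma S3.** *The phase $0$ invades along $n$ if $s\le-\chi\kappa w^{3/2}\sin3\theta-C_1w^2$. The phase $\rho_+$ invades along $n$ if $s\ge\chi\kappa w^{3/2}\sin3\theta+C_1w^2$. The same $\tau$ and $R$ serve for all such $n$.*

*Proof.* Take $R=\infty$ at first, and let $\eta<cw^2$, with $c$ as in (S4).

For $z=0$, (S4) gives $u(0)\le\widetilde V^\xi$ when $\xi$ is large.

For $z=\rho_+$, a translate of $r+\eta_0/2+Y$ lies above $u(0)$. By (S2), the profile $V$ built for the direction $-n$ is a lower barrier. By (S4), a translate of it lies below $u(0)$.

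In each case Lemma S2 moves the barriers at constant speed. After a long enough time, $|u_x-z|\le\eta_0$ on any prescribed ball around the origin. Then (S1) and locality give $|u_0(\tau)-z|\le\eta/4$ at some later integer time $\tau$. A second use of locality makes $R$ finite. All these bounds are uniform in $n$. ∎

## S2 From fronts to phases

From now on, constants may depend on $w,s,\chi,\eta$, but not on $\Omega$. We use three published results.

- **Toom stability** ([6]; see Theorem 2 and Proposition 3 of [19]). Let $Z_1,Z_2,Z_3$ be finite nonempty sets whose convex hulls have no common point. Start with all sites good. A site $x$ is good at the next step if some $x+Z_j$ is entirely good, unless an independent error occurs. Then the probability that a given site is bad tends to zero with the error probability, uniformly in time.
- **Domination** [20]. Errors on a lattice with a fixed range of dependence and probabilities at most $p$ are dominated by independent errors whose probability tends to zero with $p$.
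- **Oriented site percolation** [21]. As the density of closed sites tends to zero, the survival probability tends to one. On survival, the number of sites reached at level $k$ tends to infinity.

### S2.1 Errors

Give each cell two Poisson processes of intensity $\Omega$ on $[0,\infty)\times[0,C]$, where $C$ bounds $b$ and $d$. A mark $(t,m)$ of the first process raises $u_x$ if $m\le b_x$. A mark of the second lowers it if $m\le d_x$.

Fix $\zeta>0$. Call a cell *regular* during the period $[k\tau,(k+1)\tau]$ if, for both processes, the number of marks in each rectangle within that period is within $\zeta\Omega$ of its mean. Chernoff bounds on a finite grid show that regularity fails with probability at most $Ce^{-c\Omega}$.

A regular cell changes by $O(\sqrt\zeta)$ in time $\sqrt\zeta$. If all cells within range of $y$ are regular, its rates are thus constant up to $O(\sqrt\zeta)$ on such intervals. Counting marks interval by interval gives

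$$
u_y(t)=u_y(k\tau)+\int_{k\tau}^tF_y(u)\,dt'+O(\sqrt\zeta).
$$

Take $\zeta$ small, and suppose that all cells in a large fixed ball around $x$ are regular. By Gronwall's inequality, $u_x$ then stays within $\eta/2$ of the deterministic solution started from $u(k\tau)$ throughout the period. This holds whatever that starting state is.

If some cell in the ball is irregular, we declare an *error* at $(x,k)$. Errors have probability at most $Ce^{-c\Omega}$ and a fixed range of dependence. They are independent of the initial state.

Call a cell *good* if $|u_x-z|\le\eta$. If $z$ invades along $n$, then

$$
x+Z(n)\text{ good at time }k\tau,\ \text{ no error at }(x,k)\quad\Longrightarrow\quad x\text{ good at time }(k+1)\tau. \tag{S5}
$$

To show that $\rho_0$ leads to $z$, it suffices to find a fixed integer $m$ such that

$$
\lim_{\Omega\to\infty}\limsup_{k\to\infty}\mathbb P(\text{cell }0\text{ is bad at time }km\tau)=0. \tag{S6}
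$$

Indeed, translation invariance then makes any fixed ball good at those times with high probability. By (S1), locality and regularity, $|u_0-z|\le3\eta$ with high probability at the intermediate times as well. Finally, $\eta$ is arbitrarily small.

### S2.2 Outside the window

In cases (i) and (ii), Lemma S3 shows that the relevant phase invades along every direction. Fix an integer $\ell\ge R^2$. For $|x|\le\ell+\frac12$, take $n=x/|x|$, or any $n$ if $x=0$. Every $y\in Z(n)$ then satisfies

$$
|x+y|^2\le|x|^2-2|x|+R^2\le\ell^2.
$$

The same holds for larger radii. In the absence of errors, a good ball therefore gains $\frac12$ in radius per period. After $6\ell$ periods, a good ball of radius $\ell$ covers both of its translates by $\pm3\ell e_1$.

Consider the balls centered at $3\ell i\,e_1$ at times $6\ell\tau k$, with $i+k$ even. Declare $(i,k)$ open if no error occurs within distance $4\ell$ of its center during the next $6\ell$ periods. The open sites dominate an independent oriented percolation whose density tends to one as $\Omega\to\infty$.

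For large $\Omega$, the initial balls are good independently with positive probability, and independently of the errors. Explore the percolation backward from $(0,k)$. With probability close to one, the exploration reaches level $0$ in a number of sites that diverges with $k$, and so it meets a good initial ball. This proves (S6), and with it Theorem 1(i), Theorem 1(ii) and Theorem 2. ∎

### S2.3 Inside the window

Let $n_1,n_2,n_3$ have angles $\pi/2$, $7\pi/6$ and $11\pi/6$. They sum to zero, and each has $\sin3\theta=-1$. In case (iii), *both* phases invade along all three. The convex hulls of the sets $Z(n_j)$ have no common point, since such a point would satisfy $n_j\cdot y\le-1$ for every $j$.

Let $z=0$ if $\rho_0<\rho_-$, and $z=\rho_+$ if $\rho_-<\rho_0<1$. The spatially constant solution started at $\rho_0$ converges to $z$. So there is a fixed $k_0$ such that each cell is good at time $k_0\tau$, outside an event of probability $Ce^{-c\Omega}$. This event depends only on the marks and initial values in a fixed ball, and we count it as an error of the first step.

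Rule (S5), domination and Toom stability now give (S6). This proves Theorem 1(iii), apart from its last sentence. ∎

## S3 Extinction

### S3.1 A criterion

Two copies of the process driven by the same marks satisfy, by Gronwall's inequality,

$$
\mathbb E|u_0(t)-u'_0(t)|\le\sum_y\mathcal K_t(y)\,|u_y(0)-u'_y(0)|,\qquad \mathcal K_t=e^{CtQ^L}. \tag{S7}
$$

Changing or freezing the cells beyond distance $R$ alters $u_0(t)$ with probability at most $\Omega e^{\gamma t-R}$, by the same argument. Here $\gamma\ge1$ does not depend on $\Omega$. For $\Omega=1$, these bounds are also uniform in $w$ and $S$.

Let $\psi(u)=u+M\mathbf 1_{u>\eta}$ with $M\ge0$. For $\lambda>0$, put $\|E\|_n=\sum_yE(y)e^{\lambda n\cdot y}$. Our criterion is that, for some time $\tau'$ and for each $n\in\{n_1,n_2,n_3\}$, there is a kernel $E\ge0$ with

$$
\mathbb E\psi(u_0(\tau'))\le\sum_yE(y)\psi(u_y(0)),\qquad\|E\|_n\le\tfrac12, \tag{S8}
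$$

for every initial state. Let $p(t)$ be the probability that a ball of radius $\gamma t$ centered at a site contains a cooperator at time $t$.

**Lemma S4.** *Assume (S8) and independent, identically distributed initial cells. There is $K_0$, depending only on $\tau',\lambda,M,\gamma$, with the following property. If $p(t_0)\le1/K_0$ for some $t_0\ge K_0\log(2\Omega)$, then $\rho(t)\to0$.*

*Proof.* We use a multiscale argument of the kind developed in [22]. By (S8), the expectation of $\sum_{j,x}e^{-\lambda n_j\cdot x}\psi(u_x)$ at least halves in time $\tau'$. Every $x$ has $n_j\cdot x\le0$ for some $j$, so this sum is at least $1/\Omega$ while any cooperator remains. An island of radius $\ell\ge1$ therefore survives until time $k\tau'$ with probability at most $C\Omega\ell^2e^{\lambda\ell}2^{-k}$.

Choose $m\ge2$ so that an island of radius $7\gamma t$ survives for a time $(m-1)t$ with probability at most $C\Omega e^{-t}$. For $mt\le t'\le m^2t$, cover the ball of radius $3\gamma t'$ by a bounded number of balls of radius $\gamma t$.

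Outside an event of probability $C\Omega e^{-t/2}$, the state of each small ball at time $t$ is determined by the marks and initial values within $3\gamma t$ of its center. Two balls with centers more than $6\gamma t$ apart are thus both occupied with probability at most $p(t)^2+C\Omega e^{-t/2}$.

If there is no such pair, the cooperators in the large ball lie in an island of radius $7\gamma t$. Except with probability $C\Omega e^{-t/2}$, this island alone would die by time $t'$, and the cooperators outside the large ball have no effect within distance $\gamma t'$ of its center. Hence

$$
p(t')\le Cp(t)^2+C\Omega e^{-t/2}\qquad(mt\le t'\le m^2t).
$$

For $K_0$ large, iteration along the times $m^kt_0$ gives $p(t)\to0$. ∎

We need one more observation. Suppose a quantity is bounded both by a number $p$ and by $C\sum_y\mathcal K_{\tau'}(y)u_y(0)$. Every nonzero $u_y(0)$ is at least $1/\Omega$, so the quantity is also bounded by

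$$
\sum_y\min\{C\mathcal K_{\tau'}(y),\,\Omega p\}\,u_y(0). \tag{S9}
$$

By dominated convergence, this kernel has norm $\|\cdot\|_n$ tending to zero as $\Omega p\to0$.

### S3.2 End of the proof of Theorem 3

Let $u$ be the indicator of either strategy, and take $M=0$ and $n=(0,1)$. For the limiting rule, compare the process with a copy in which $u$ is initially set to zero in all negative rows. Equation (S7), the domination in Section 4 and the additivity of the contact process give

$$
\mathbb Eu_0(\tau')\le\sum_{n\cdot y=0}E_0(y)u_y(0)+\sum_{n\cdot y<0}\mathcal K_{\tau'}(y)u_y(0).
$$

Here $E_0(y)$ is the probability that the subcritical contact process started at $y$ occupies $0$ at time $\tau'$. Choose $\tau'$ so that $\sum_yE_0(y)\le\frac18$. Then choose $\lambda$ so large that the second kernel has norm at most $\frac18$.

At finite $w$ the rates differ from their limits by at most $e^{-cw}$, uniformly in $S\le S_1$. The resulting increase in $\mathbb Eu_0(\tau')$ is at most $Ce^{-cw}$. By (S7) with $u'\equiv0$, it is also at most $\sum_y\mathcal K_{\tau'}(y)u_y(0)$. So (S9) gives (S8) for large $w$, and rotation gives the other two directions.

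For fixed $t_0$, (S7) yields $p(t_0)\le C\rho(0)$. Lemma S4 therefore applies when the chosen strategy is initially rare enough. ∎

### S3.3 End of the proof of Theorem 1(iii)

Linearize $F$ at $0$. After decreasing $\eta_0$ if necessary, there is a convolution kernel $A$ of range $L$ with $\sum_yA(y)=w[h'(0)+O(\eta_0+w^2)]<0$ and

$$
F_x(u)\le(Au)_x+C\sum_{|y-x|\le L}\mathbf 1_{u_y>\eta_0}. \tag{S10}
$$

Its off-diagonal entries are nonnegative, because $F_x\ge0$ when $u_x=0$.

Take $z=0$, a small $\eta\le\eta_0/4$ and $n=n_j$. Choose $\lambda>0$ with $\sum_yA(y)e^{\lambda n\cdot y}<0$. The $k$-fold sum $Z_k$ of the set $Z(n)$ lies in $\{|y|\le kR,\ n\cdot y\le-k\}$. We can thus choose $\tau'=k\tau$ so that

$$
\|\mathbf 1_{Z_k}\|_n\le\tfrac18,\qquad\|e^{\tau'A}\|_n\le\tfrac18.
$$

Call a term *negligible* if it has a bound of the form (S9) with $p=Ce^{-c\Omega}$. Iterating (S5), and using Markov's inequality with (S7), we get

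$$
\mathbb P(u_0(\tau')>\eta)\le\sum_{y\in Z_k}\mathbf 1_{u_y(0)>\eta}+\text{negligible}. \tag{S11}
$$

Next, for large $R'$,

$$
\mathbb Eu_0(\tau')\le\sum_{|y|\le R'}\mathbf 1_{u_y(0)>\eta}+(e^{\tau'A}u(0))_0+\sum_yE'(y)u_y(0)+\text{negligible}, \tag{S12}
$$

where $\|E'\|_n\to0$ as $R'\to\infty$, uniformly in $\Omega$.

To prove (S12), we may assume that its first sum vanishes. Apply Duhamel's formula to (S10). The remainder is a time integral of the probabilities $\mathbb P(u_x(t)>\eta_0)$ against a kernel with all exponential moments. Each of these probabilities is at most $\eta_0^{-1}\sum_y\mathcal K_{\tau'}(y-x)u_y(0)$. The cells with $|x|>R'/2$ thus contribute the term $E'$. For $|x|\le R'/2$, the probabilities are also at most $Ce^{-c\Omega}$, by (S1), locality and regularity. These cells contribute a negligible term.

Add $M$ times (S11) to (S12). Choose $R'$ so that $\|E'\|_n\le\frac1{16}$, then $M$ so that $M^{-1}\|\mathbf 1_{|y|\le R'}\|_n\le\frac1{16}$, and finally $\Omega$ large. This gives (S8), with $\tau',\lambda,M$ independent of $\Omega$.

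Now let $\rho_0<\rho_-$. By Section S2.3 and a union bound over errors,

$$
\mathbb P(u_0(t)>\eta_0)\le C\Omega^3e^{-c\Omega}\qquad(k_0\tau\le t\le\Omega).
$$

On this interval, (S10) and translation invariance give $\dot\rho\le-c\rho+C\Omega^3e^{-c\Omega}$. Thus $\rho(\Omega)$ is exponentially small in $\Omega$, and so is $p(\Omega)\le C\Omega^3\rho(\Omega)$. Lemma S4 with $t_0=\Omega$ gives $\rho(t)\to0$ for every sufficiently large $\Omega$. ∎
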